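# Comparing Black Box Predictors: Label Shift Is a Gaussian Problem at Every Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label shift, the outputs of a black box predictor carry information about the test label distribution. We determine how much, with no condition linking the sample size to the number of classes. First, one black box can match every statistic of another, with the same bias and no larger variance, if and only if its Fisher information is at least as large at every admissible shift. Worst-case asymptotic efficiency is therefore an exact finite-sample exchange rate. Second, if the importance weights lie in $[a,b]$, then a Poisson($m$) number of outputs is sandwiched between two *Gaussian* observations of the weights. Their covariances are $aS^{-1}/m$ and $bS^{-1}/m$, where $S$ is computed from the confusion matrix. This holds for every functional and every constraint set. Squared errors transfer without loss, testing errors at most double, and arbitrary metrics cost doubly logarithmic factors. The passage from Gaussian procedures to real data is explicit and tolerates an estimated confusion matrix. The same theorem shows that bounded density estimation and Gaussian white noise have the same squared-error minimax risks, up to constant factors in sample size, with no smoothness assumption.

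## 1. Introduction

Suppose that a hospital assigns each incoming record one of 5,000 diagnosis codes, and that 800 records arrive per week. Verified codes take months, so the hospital monitors its case mix through a classifier. It wants to know whether the mix has changed, by how much, and how to adjust its predictions. Two vendors offer classifiers. *Which should it buy? Which of its questions can be answered from a week of data?*

Lipton, Wang and Smola (2018) showed that under label shift any predictor with an invertible confusion matrix gives consistent estimates. Their Black Box Shift Estimation (BBSE) multiplies the histogram of test predictions by the inverse of that matrix. They argued that better predictors give tighter estimates, asked how to choose among predictors, and suggested the smallest singular value as a heuristic.

A statistician would invoke the central limit theorem. The BBSE estimate is asymptotically Gaussian, so one could compare the vendors' covariance matrices and look up each question in the literature on Gaussian means. With 800 records and 5,000 codes this looks indefensible. Most counts are zero, and no processing of the data approximates the Gaussian experiment.

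We prove that the Gaussian calculation gives the right answer anyway. Our contributions are:

1. A necessary and sufficient condition for one black box to be better than another, at given sample sizes, for all estimation problems under squared loss.
2. A two-sided, non-asymptotic comparison of any black box with a Gaussian experiment, with sharp constants.
3. An explicit formula that turns Gaussian procedures into label shift procedures, including when the confusion matrix must be estimated.
4. An extension to arbitrary metrics, and examples showing that no extension to all decision problems exists.

Existing finite-sample results for label shift treat one task at a time. By comparison, these results (i) cover all functionals and constraints at once; (ii) give lower as well as upper bounds; (iii) allow any output space and any number of classes; and (iv) apply beyond label shift, to any family of bounded densities.

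## 2. Prior Work

Finite-sample guarantees for estimating label shift were given by Lipton et al. (2018), Azizzadenesheli et al. (2019), Dussap et al. (2023) and Lecestre (2025). Li et al. (2026) construct confidence regions, and Tian et al. (2023) study asymptotic efficiency. Garg et al. (2020) explain the role of calibration, and our matrix $S$ appears in their analysis. These works concern estimation of the weight vector itself.

The classical route to a Gaussian model is approximate simulation in the sense of Blackwell and Le Cam. Nussbaum (1996) proved that density estimation is asymptotically equivalent to white noise for smoothness above $1/2$. Brown and Zhang (1998) showed that this fails at $1/2$. For $m$ draws from $k$ cells with comparable probabilities, Carter (2002) bounds the Le Cam distance by $O(k\log k/\sqrt m)$. We use a weaker comparison, which needs no smoothness or dimension condition.

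That comparison is a statistical form of the *less noisy* order of Körner and Marton (1977), and this literature is the closest to our work. Makur and Polyanskiy (2018) characterize the order for finite channels by $\chi^2$ divergences, or equivalently by information matrices. The order is preserved by products (see Polyanskiy and Wu, 2017), and Kim et al. (2016) study it for Poisson channels. The first step of our main proof is that product argument, applied to thin slices of data as in Guo et al. (2005). The second step follows Barankin (1949).

Our explicit formula rests on the classical correspondence between Gaussian and Poisson chaos (see Last and Penrose, 2011). Kunisky (2021) uses related identities to compare low-degree likelihood ratios across noise models. Our treatment of metrics iterates the random partitions of Calinescu et al. (2005), with a padding estimate like that of Mendel and Naor (2007). We are not aware of an earlier statement of the Gaussian sandwich or of the minimax equivalences that follow from it.

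## 3. Problem setup

Let $P$ and $Q$ be the source and target laws of a feature $x$ and a label $y\in\{1,\dots,k\}$. Every class has positive source probability, and $w_j=q(y=j)/p(y=j)$. A black box is a fixed measurable map $f$ into any space $\mathcal Z$. It may return a label, a score vector, or $x$ itself. Let $\nu$ be the source law of $f(x)$, and let $\eta(z)_j=p(y=j\mid f(x)=z)$. We use three assumptions.

- **A.1** Label shift holds: $p(x\mid y)=q(x\mid y)$.
- **A.2** The vector $w$ lies in a known convex set $\mathcal W\subseteq[0,\infty)^k$ that contains the no-shift vector $\mathbf 1$.
- **A.3** The source law of $(f(x),y)$ is known, and the number of test examples is Poisson with mean $m$.

Our conclusions hold at each $w$ separately, so they apply to nonconvex subsets of $\mathcal W$ too. Theorem 7 removes the first half of A.3, and Corollary 11 shows how to pass to a fixed sample size.

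By A.1, the test outputs form a Poisson process with intensity
$$m\,\langle w,\eta(z)\rangle\,\nu(dz). \tag{1}$$
Call this experiment $\mathcal P(f,m)$. We also allow unnormalized $w$, which models a change in the total arrival rate. Define the *calibrated confusion matrix*
$$S=\int\eta(z)\eta(z)^\top\nu(dz).$$
For a hard classifier, let $C_{zj}=p(f(x)=z,y=j)$ and $D=\operatorname{diag}(C\mathbf 1)$. Then $S=C^\top D^{-1}C$. If $\hat\mu$ is the vector of test counts divided by $m$, the BBSE estimate $C^{-1}\hat\mu$ has covariance $S^{-1}/m$ when there is no shift.

For $J\succeq0$, let $\mathcal G(J)$ be the experiment that observes $J^{1/2}w+\xi$ with $\xi\sim N(0,I)$. For invertible $J$, this amounts to one draw from $N(w,J^{-1})$.

**Linear experiments.** We treat both models in one framework. Let $\Theta$ be a convex subset of a real vector space, with a distinguished point $\theta_0$. A direction $v$ is *admissible at* $\theta$ if $\theta\pm tv\in\Theta$ for some $t>0$. A linear experiment is of one of two kinds.

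- *Poisson.* We observe a Poisson process with intensity $\lambda_\theta\,d\nu$. The map $\theta\mapsto\lambda_\theta\in L_1(\nu)$ is linear, and for each $\theta\in\Theta$ we have $0\le\lambda_\theta\le c_\theta\lambda_{\theta_0}$ with $c_\theta<\infty$. The information is $I(\theta,v)=\int\lambda_v^2/\lambda_\theta\,d\nu$, where $0/0=0$.
- *Gaussian.* We observe $A\theta$ plus standard white noise, where $A$ is a linear map into a separable Hilbert space. The information is $I(\theta,v)=\|Av\|^2$.

In both cases $d\mathbb P_\theta/d\mathbb P_{\theta_0}\in L_2(\mathbb P_{\theta_0})$. Write $\mathcal E^h$ for the experiment $\mathcal E$ with $\lambda$ replaced by $h\lambda$, or $A$ by $\sqrt hA$. Then $N$ independent copies of $\mathcal E^{1/N}$ have a sufficient statistic distributed as $\mathcal E$. For label shift we take $\Theta=\mathcal W$ and $\theta_0=\mathbf 1$.

**Dominance.** We say that $\mathcal E$ *dominates* $\mathcal F$, written $\mathcal E\succeq\mathcal F$, if the following holds. For every real statistic $U$ of $\mathcal F$ with finite second moments, there is a statistic $V$ of $\mathcal E$ such that
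$$\mathbb E_\theta V=\mathbb E_\theta U\quad\text{and}\quad\mathbb E_\theta V^2\le\mathbb E_\theta U^2\qquad\text{for all }\theta\in\Theta. \tag{2}$$

## 4. Main results

Fix a finite set $\Theta_0\subseteq\Theta$ and a function $T:\Theta_0\to\mathbb R$. For a prior $\pi$ on $\Theta_0$, define the gain $G_{\mathcal E}(\pi)=\operatorname{Var}(\mathbb E[T(\theta)\mid\text{data}])$. Put
$$\bar\theta=\sum_\theta\pi_\theta\,\theta,\qquad \bar T=\sum_\theta\pi_\theta T(\theta),\qquad v=\sum_\theta\pi_\theta\,(T(\theta)-\bar T)\,\theta .$$
For small $t$, the points $\bar\theta\pm tv$ are convex combinations of $\Theta_0$. Hence $v$ is admissible at $\bar\theta$.

**Lemma 1.** *For a linear experiment, $G_{\mathcal E^h}(\pi)=h\,I(\bar\theta,v)+O(h^{3/2})$ as $h\to0$, uniformly over priors on $\Theta_0$.*

The proof is a Taylor expansion (Appendix B). The prior need not be concentrated. Because the intensity is linear in $\theta$, a thin slice of data responds to it only through $\bar\theta$ and $v$.

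**Theorem 2 (Comparison).** *For linear experiments $\mathcal E$ and $\mathcal F$ on $\Theta$, the following are equivalent.*

1. *$I_{\mathcal E}(\theta,v)\ge I_{\mathcal F}(\theta,v)$ whenever $v$ is admissible at $\theta$.*
2. *$\mathcal E\succeq\mathcal F$.*
3. *For every linear functional of $\theta$ and every square-integrable estimator of it in $\mathcal F$, some estimator in $\mathcal E$ has no larger mean squared error at any $\theta$.*

**Theorem 3 (Gaussian equivalence).** *Suppose that $\mathcal W\subseteq[a,b]^k$. For every black box, every $k$ and every $m>0$,*
$$\mathcal G(mS/a)\ \succeq\ \mathcal P(f,m)\ \succeq\ \mathcal G(mS/b). \tag{3}$$
*The left relation requires $a>0$. The right one also holds for $a=0$. If $\mathcal W=[a,b]^k$ with $a<b$, neither constant can be improved.*

The next proposition translates dominance into risks.

**Proposition 4 (Losses).** *Let $\mathcal E\succeq\mathcal F$, and let $\mathcal H$ be a separable Hilbert space. The following hold simultaneously for all $\theta$.*

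*(a) For every square-integrable $\mathcal H$-valued estimator $U$ in $\mathcal F$, there is $V$ in $\mathcal E$ with $\mathbb E_\theta\|V-t\|^2\le\mathbb E_\theta\|U-t\|^2$ for all $t\in\mathcal H$.*

*(b) For every test in $\mathcal F$, there is a test in $\mathcal E$ whose rejection and acceptance probabilities are each at most twice as large.*

*(c) Suppose that actions and targets lie in a compact metric space, and that the loss is $\|\Phi(u)-\Phi(t)\|^2$ for a continuous map $\Phi$ into $\mathcal H$. Then every estimator in $\mathcal F$ has a counterpart in $\mathcal E$ with at most four times its risk.*

Part (c) includes the $0$–$1$ loss on any finite set, with $\Phi(u)=e_u/\sqrt2$. It also includes the $\ell_1$ loss on a box, with $\Phi(u)=(1\{\cdot\le u_j\})_j$.

To read (3), take any set $\mathcal W_1\subseteq[a,b]^k$ and any bounded map $T:\mathcal W_1\to\mathcal H$. Let $R$ be the minimax mean squared error for estimating $T(w)$ over $\mathcal W_1$. Then
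$$R\big(\mathcal G(mS/a)\big)\ \le\ R\big(\mathcal P(f,m)\big)\ \le\ R\big(\mathcal G(mS/b)\big). \tag{4}$$
There is no remainder term. Up to a factor $b/a$ in sample size, the black box matters only through the $k\times k$ matrix $S$. For mild shifts, $b/a$ is close to one. Since the comparison is pointwise, adaptive guarantees transfer as well.

*Proof of Theorem 2.* Clearly 2 implies 3. We show that 1 implies 2 in three steps, and then that 3 implies 1.

**Exchanging slices.** Fix $\Theta_0$, $T$ and $\pi$. Let $\mathcal M_i$ consist of $i$ copies of $\mathcal E^{1/N}$ and $N-i$ copies of $\mathcal F^{1/N}$, independent given $\theta$. The experiments $\mathcal M_i$ and $\mathcal M_{i-1}$ share $N-1$ observations. Let $\pi'$ be the posterior given these. The law of total variance, Lemma 1 and statement 1 give
$$G_{\mathcal M_i}(\pi)-G_{\mathcal M_{i-1}}(\pi)=\mathbb E\big[G_{\mathcal E^{1/N}}(\pi')-G_{\mathcal F^{1/N}}(\pi')\big]\ge-O(N^{-3/2}).$$
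Sum over $i$ and let $N\to\infty$ to obtain $G_{\mathcal E}(\pi)\ge G_{\mathcal F}(\pi)$. Adding $\bar T^2$ to both sides yields
$$\big\|\mathbb E[T\mid\mathcal E]\big\|_2\ge\big\|\mathbb E[T\mid\mathcal F]\big\|_2\qquad\text{for every }T, \tag{5}$$
where the norms are taken under the joint law of $\theta$ and the data.

**Matching the means.** Let $U$ be a statistic of $\mathcal F$, with $u(\theta)=\mathbb E_\theta U$ and $s(\theta)=\mathbb E_\theta U^2$. Suppose that $\pi$ has full support on $\Theta_0$. By Cauchy–Schwarz and (5),
$$\Big|\sum_\theta\pi_\theta T(\theta)u(\theta)\Big|=\Big|\mathbb E\big[U\,\mathbb E[T\mid\mathcal F]\big]\Big|\le\langle\pi,s\rangle^{1/2}\,\big\|\mathbb E[T\mid\mathcal E]\big\|_2 .$$
So $\mathbb E[T\mid\mathcal E]\mapsto\sum_\theta\pi_\theta T(\theta)u(\theta)$ is a well-defined linear functional of norm at most $\langle\pi,s\rangle^{1/2}$. Let $V$ be its Riesz representer. Taking $T$ to be the indicator of each point gives
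$$\mathbb E_\theta V=u(\theta)\ \text{ on }\Theta_0,\qquad\sum_\theta\pi_\theta\,\mathbb E_\theta V^2\le\langle\pi,s\rangle. \tag{6}$$

**Removing the prior.** Let $\mathcal R$ be the set of $r\in\mathbb R^{\Theta_0}$ for which some $V$ has $\mathbb E_\theta V=u(\theta)$ and $\mathbb E_\theta V^2\le r_\theta$ on $\Theta_0$. This set is nonempty, convex, upward closed and contained in the nonnegative orthant.

If $s$ were outside its closure, separation would give $\pi\ge0$ with $\inf_{r\in\mathcal R}\langle\pi,r\rangle>\langle\pi,s\rangle$. The strict inequality survives adding a small positive constant to every coordinate of $\pi$ and normalizing. That contradicts (6).

Consequently, for every finite $\Theta_0\ni\theta_0$ and every $\epsilon>0$, the set
$$\big\{V\in L_2(\mathbb P_{\theta_0}):\ \mathbb E_\theta V=u(\theta),\ \ \mathbb E_\theta V^2\le s(\theta)+\epsilon\ \text{ for all }\theta\in\Theta_0\big\}$$
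is nonempty. It is convex and bounded. It is also closed: the means are continuous because the likelihood ratios lie in $L_2$, and the second moments are lower semicontinuous by Fatou's lemma. These sets are thus weakly compact, and they have the finite intersection property. Any $V$ in their intersection satisfies (2).

**The converse.** Let $v\ne0$ be admissible at $\theta$. Put $J=I_{\mathcal F}(\theta,v)$, and choose a linear $T$ with $T(v)=1$. Let $\Xi$ be the score of $\mathcal F$ in direction $v$. It equals $\sum_i(\lambda_v/\lambda_\theta)(z_i)-\int\lambda_v\,d\nu$ for Poisson points $z_i$, and $\langle Av,Y-A\theta\rangle$ for a Gaussian observation $Y$.

Under $\theta\pm tv$, the score has mean $\pm tJ$, and its two variances average to $J$. The estimator $T(\theta)+t^2\Xi$ therefore has average squared error $t^2(1-t^2J+t^4J^2)$ at these two points.

Let $p_\pm$ be the corresponding densities in $\mathcal E$. The least average squared error there is $t^2(1-G)$, where
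$$G=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2=2(1-e^{-H/2})\le H.$$
Here $H=\int(\sqrt{\lambda_{\theta+tv}}-\sqrt{\lambda_{\theta-tv}})^2d\nu$ or $H=t^2\|Av\|^2$, computed in $\mathcal E$. Since $\lambda_v/\lambda_\theta$ is bounded, $H=t^2I_{\mathcal E}(\theta,v)+O(t^4)$ in both cases. Statement 3 forces $G\ge t^2J-t^4J^2$. Letting $t\to0$ gives statement 1. ∎

*Proof of Theorem 3.* Each $\eta(z)$ is a probability vector, so $a\le\langle w,\eta(z)\rangle\le b$. By (1), the information in an admissible direction is $m\int\langle v,\eta\rangle^2/\langle w,\eta\rangle\,d\nu$. It lies between $m\,v^\top Sv/b$ and $m\,v^\top Sv/a$, and Theorem 2 gives (3).

On the full box, every direction is admissible at $w=t\mathbf 1$ for $a<t<b$. The information there is $m\,v^\top Sv/t$. The converse in Theorem 2 then shows that both constants are optimal. ∎

*Proof of Proposition 4.* For (a), apply (2) to each coordinate in an orthonormal basis.

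For (b), apply (2) to the test function $U\in[0,1]$, and reject with probability $V^2/(V^2+(1-V)^2)$. The denominator is at least $1/2$. The rejection probability is thus at most $2\mathbb E_\theta V^2\le2\mathbb E_\theta U$, and acceptance is symmetric.

For (c), apply (a) to $\Phi(U)$, and output an action $u$ for which $\Phi(u)$ is nearest to $V$. Then $\|\Phi(u)-\Phi(t)\|\le2\|V-\Phi(t)\|$ for every target $t$. ∎

The direction from Gaussian procedures to real data has an explicit form, which needs only a second moment bound. Write $\partial_s$ for the derivative in direction $s$.

**Theorem 5 (Explicit transfer).** *Let $\xi\sim N(0,\Gamma)$ in $\mathbb R^d$, with $\Gamma\succ0$. Let $U$ satisfy $\mathbb E\,U(\mu+\xi)^2<\infty$ for all $\mu$, and put $u(\mu)=\mathbb E\,U(\mu+\xi)$. For points $s_1,\dots,s_M\in\mathbb R^d$, define*
$$V=\big[(1+\partial_{s_1})\cdots(1+\partial_{s_M})\,u\big](0). \tag{7}$$
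*Suppose that the points form a Poisson process with any finite intensity $\Lambda$ such that $\int ss^\top d\Lambda\preceq\Gamma$. With $\mu=\int s\,d\Lambda$,*
$$\mathbb EV=\mathbb E\,U(\mu+\xi),\qquad\mathbb EV^2\le\mathbb E\,U(\mu+\xi)^2 .$$

For label shift with $S$ invertible, take $s_i=S^{-1}\eta(f(x_i))/m$. Then $\mu=w$, and $\Gamma=bS^{-1}/m$ is a valid choice. For a hard classifier, $\sum_is_i$ is exactly the BBSE estimate. As an example, $U(y)=\|y\|^2-\operatorname{tr}\Gamma$ becomes $V=\sum_{i\ne j}\langle s_i,s_j\rangle$.

*Proof.* Start with $U_t(y)=\exp(\langle t,y\rangle-t^\top\Gamma t/2)$. Then $u=e^{\langle t,\cdot\rangle}$, and (7) gives $V_t=\prod_i(1+\langle t,s_i\rangle)$. Put $\Gamma'=\int ss^\top d\Lambda$. The Poisson product formula (Appendix C) gives $\mathbb EV_t=e^{\langle t,\mu\rangle}$ and
$$\mathbb E\,V_tV_r=\exp\big(\langle t+r,\mu\rangle+t^\top\Gamma'r\big).$$
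The Gaussian moment $\mathbb E\,(U_tU_r)(\mu+\xi)$ is the same expression with $\Gamma$ in place of $\Gamma'$. The difference between them is
$$e^{\langle t,\mu\rangle}\,e^{\langle r,\mu\rangle}\,e^{t^\top\Gamma'r}\big(e^{t^\top(\Gamma-\Gamma')r}-1\big).$$
By the Schur product theorem, this is a positive semidefinite kernel in $(t,r)$. Since (7) is linear in $U$, the theorem holds for all finite linear combinations of the $U_t$.

By uniqueness of Laplace transforms, these combinations are dense in $L_2\big(N(0,\Gamma)+N(\mu,\Gamma)\big)$. Choose combinations $U^{(n)}\to U$ in that space. Their transforms $V^{(n)}$ are Cauchy in $L_2$, by the inequality just proved.

For fixed points $s_i$, differentiation under the integral sign expresses (7) as the integral of $U$ times a polynomial against $N(0,\Gamma)$. Hence $V^{(n)}\to V$ pointwise, and therefore in $L_2$. Both claims pass to the limit. ∎

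Many useful losses, such as sup norms and operator norms, are not covered by Proposition 4. They transfer at a small cost.

**Theorem 6 (Arbitrary metrics).** *Let $\mathcal E\succeq\mathcal F$. Let $T$ map a set $\Theta_1\subseteq\Theta$ into a metric space, with range covered by $N\ge2$ balls of radius $\epsilon$. Suppose that an estimator in $\mathcal F$ is within $\epsilon$ of $T(\theta)$ with probability at least $1-\delta$, for all $\theta\in\Theta_1$. Put $K=\lceil\log_2(5\ln N)\rceil$. Then some estimator based on $K$ independent copies of $\mathcal E$ is within $(4K+2)\epsilon$ of $T(\theta)$ with probability at least $1-20K\delta$, for all $\theta\in\Theta_1$.*

The proof (Appendix B) maintains a distribution over candidate answers. Each copy of $\mathcal E$ raises the mass near the truth to roughly its square root, while the radius grows only additively.

Finally, we drop the assumption that the confusion matrix is known.

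**Theorem 7 (Estimated confusion matrix).** *Let $f$ be a hard classifier with unknown invertible $C$. Suppose that $0\le w_j\le b$ for all $j$ and that $S^{-1}\preceq\Sigma$, where $b$ and $\Sigma$ are known. Put $\kappa=k\max_j\Sigma_{jj}$. We receive two test batches of size Poisson($m$) and three labeled source batches of size Poisson($n$), all independent, with $n\ge bm$.*

*Let $\mathcal K\subset\mathcal H$ be closed and convex, with diameter at most $1$. For every measurable $U:\mathbb R^k\to\mathcal K$, there is an estimator $V$, not depending on $C$ or $w$, such that for all $t\in\mathcal K$,*
$$\mathbb E\|V-t\|^2\le\mathbb E\|U(w+\xi)-t\|^2+4\sqrt{\kappa/n},\qquad\xi\sim N(0,\,8b\Sigma/m).$$

The proof is in Appendix B. Tests and $0$–$1$ losses follow by the rounding used in Proposition 4.

If each predicted label has source probability $O(1/k)$, one may take $\Sigma$ of order $I/(k\,\sigma_{\min}(C)^2)$. The last term is then small once $n\gg\sigma_{\min}(C)^{-2}$. Lipton et al. (2018) already impose a condition of this size for estimating $w$ alone. The lower bound in (4) remains valid, since labeled data add nothing once $C$ is known.

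## 5. Application of the results

In the first two corollaries, the source labels are uniform and all weights are at most $b$. Let $\gamma=k\,\lambda_{\min}(S)$, and assume that $\gamma>0$. A perfect classifier has $\gamma=1$. By Theorem 2, the test outputs dominate the observation
$$w+\sigma\xi,\qquad\xi\sim N(0,I),\qquad\sigma^2=\frac{bk}{\gamma m}. \tag{8}$$
The Gaussian results that we import are stated in Appendix C.

### 5.1 Detecting and quantifying shift

**Corollary 8 (Detection).** *Let $\psi=s\log(1+k/s^2)$ if $s<\sqrt k$, and $\psi=\sqrt k$ otherwise. For every $\delta>0$, there is a test of $w=\mathbf 1$ with both error probabilities at most $\delta$ against all shifts that change at most $s$ weights and satisfy*
$$\|w-\mathbf 1\|_2^2\ge c_\delta\,\frac{bk\,\psi}{\gamma m}.$$

*Proof.* Apply the Gaussian test with errors $\delta/2$ to (8), and use Proposition 4(b). ∎

Taking $s=k$, any shift with $\|q(y)-p(y)\|_1\ge\epsilon$ is detected from $O(b\sqrt k/(\gamma\epsilon^2))$ examples.

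**Corollary 9 (Size of the shift).** *For $k\ge2$, the distance $\|q(y)-p(y)\|_1$ can be estimated with mean squared error at most $c\,bk/(\gamma m\log k)$.*

*Proof.* The distance equals $k^{-1}\sum_j|w_j-1|$. Apply the estimator of Cai and Low to (8), and use Proposition 4(a). ∎

Thus the size of a shift can be measured with fewer examples than classes. This phenomenon is known when the labels themselves are observed (Jiao et al., 2018). Corollary 9 obtains it through an arbitrary black box, although the coordinates of the BBSE estimate may be dependent and heavy tailed.

### 5.2 Correcting the classifier

Let $\hat w\mapsto h_{\hat w}$ be any jointly measurable rule that turns estimated weights into a probabilistic classifier. Examples are reweighting the outputs, and weighted risk minimization on a separate training set.

**Corollary 10 (Correction).** *Suppose that $S$ is invertible and all weights are at most $b$. There is a classifier, computed from $\mathcal P(f,m)$, whose expected Brier score on $Q$ is at most that of $h_{w+\xi}$ with $\xi\sim N(0,bS^{-1}/m)$.*

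*Proof.* For each $x$, apply (7) to each coordinate of $\hat w\mapsto h_{\hat w}(x)$, and project the result onto the simplex. By Theorem 5, its expected squared distance to $e_y$ is at most that of $h_{w+\xi}(x)$, for every $(x,y)$. Integrate over $Q$. ∎

## 6. Examples

We give one example of the reach of the comparison and one of its limits.

**Density estimation and white noise.** Let $\nu$ be a probability measure on a standard Borel space. Let $\mathcal D$ be *any* set of $\nu$-densities with values in $[a,b]$, where $a>0$. Let $T:\mathcal D\to\mathcal H$ have range of diameter $\Delta$. Write $R_{\rm iid}(n)$ for the minimax mean squared error from $n$ independent draws. Write $R_{\rm wn}(\tau)$ for the same risk when the density is observed in white noise of level $\tau^{-1/2}$ on $L_2(\nu)$.

**Corollary 11.** *For every $n$,*
$$R_{\rm wn}(2n/a)-\Delta^2e^{-n/6}\ \le\ R_{\rm iid}(n)\ \le\ R_{\rm wn}\big(n/(2b)\big)+\Delta^2e^{-n/6}.$$
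*With a Poisson($n$) number of draws, the minimax risk lies between $R_{\rm wn}(n/a)$ and $R_{\rm wn}(n/b)$.*

*Proof.* Let $\Theta$ consist of all functions with values in $[a,b]$, and let $\theta_0=1$. The Poisson information $n\int v^2/\theta\,d\nu$ lies between $n\|v\|^2/b$ and $n\|v\|^2/a$. All estimators may be projected onto the closed convex hull of the range of $T$. Theorem 2 and Proposition 4(a) then give the second claim.

A sample of size $n$ supplies a Poisson($n/2$) sample, and a Poisson($2n$) sample supplies one of size $n$. Each statement fails with probability at most $e^{-n/6}$, and the loss is then at most $\Delta^2$. ∎

**Tasks with many right answers.** Take a perfect classifier and $k=2\ell$ uniform classes, so that $S=I/k$. Pair up the classes. Give pair $i$ the weights $(1+\varepsilon_i/2,\ 1-\varepsilon_i/2)$, where $\varepsilon\in\{\pm1\}^\ell$ is unknown.

**Proposition 12.** *(a) In $\mathcal P(f,3)$, one can name a class whose weight has risen with probability at least $0.7$. In $\mathcal G(mS)$ with $m=o(k/\log k)$, the worst-case success probability is at most $1/2+o(1)$.*

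*(b) Let $\ell\ge81$. In $\mathcal G(324S)$, one can guess at least $\ell/2+2\sqrt\ell$ signs correctly with probability at least $3/4$. In $\mathcal P(f,m)$ with $m\le\sqrt\ell/10$, the worst-case success probability is at most $0.35$.*

The proof is in Appendix B. Neither experiment can simulate the other with small error, even with any constant multiple of the data. Theorem 3 therefore cannot be strengthened to a comparison in Le Cam's sense.

## 7. Discussion

**Choosing a black box.** Let $I_f$ and $I_g$ be the informations per example of two black boxes. Put
$$\rho=\sup\frac{I_g(w,v)}{I_f(w,v)},$$
over admissible pairs at which they do not both vanish. By Theorem 2, $\mathcal P(f,m')\succeq\mathcal P(g,m)$ exactly when $m'\ge\rho m$. On the box $[a,b]^k$ with $0<a<1<b$, we have $\rho_0\le\rho\le(b/a)\rho_0$. Here $\rho_0=\sup_v v^\top S_gv/v^\top S_fv$ is a generalized eigenvalue.

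**Accuracy is not the criterion.** With three classes, let $g$ be right with probability $0.4$ and make each error with probability $0.3$. Let $f$ always recognize class 3, and otherwise toss a coin between classes 1 and 2. Then $f$ is more accurate on every class. Yet $\rho=\infty$, because $f$ cannot see a shift between the first two classes.

**Streaming.** Let $\theta$ be a path $(w_t)_{t\in[0,1]}$ in $[a,b]^k$, and record each output with its arrival time. This is again a linear experiment. The stream is thus sandwiched between the white noise regressions $dY_t=(mS/c)^{1/2}w_t\,dt+dB_t$ with $c=a$ and $c=b$. This holds for any class of paths.

**Future Work.** We do not know whether the doubly logarithmic factors in Theorem 6 are necessary, or whether Theorem 7 holds with fewer labels. Our results also concern sample size only. If $U$ is a polynomial of degree $r$, then (7) is a sum of U-statistics of order at most $r$. For general $U$, we have no efficient way to evaluate it.

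## A. Additional discussion

**What if the weights vary widely?** Theorem 2 needs no bounds $a$ and $b$, so two black boxes can be compared over all label shifts. The proof of (3) uses only $a\le\langle w,\eta(z)\rangle\le b$. For a black box with bounded likelihood ratios between classes, this holds for every target label distribution.

**Does the comparison of two black boxes need Poisson sampling?** Not when the sample sizes are equal and $w$ is normalized. The gain from one example is then exactly $I(\bar\theta,v)$. Exchanging examples in place of slices proves that $I_f\ge I_g$ implies dominance at every fixed sample size.

**What remains true for general decision problems?** Suppose that a Gaussian rule chooses among $N$ actions with probabilities $U_1,\dots,U_N$. Their transforms (7) sum to one, so $\sum_lV_l^2\ge1/N$. Choose action $i$ with probability $V_i^2/\sum_lV_l^2$. Its overall probability is at most $N\,\mathbb EV_i^2\le N\,\mathbb EU_i$. Hence the risk under any nonnegative loss grows by a factor of at most $N$.

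## B. Proofs

*Proof of Lemma 1.* Put $\tau_\theta=T(\theta)-\bar T$, and let $p_\theta$ be the density of the data. Then
$$G=\int\frac{\big(\sum_\theta\pi_\theta\tau_\theta\,p_\theta\big)^2}{\sum_\theta\pi_\theta\,p_\theta},\qquad\sum_\theta\pi_\theta\tau_\theta=0 .$$
All implicit constants depend only on $\Theta_0$, $T$ and the experiment.

In the Poisson case, the empty configuration has probability $1+O(h)$ under each $\theta$, so it contributes $O(h^2)$. Configurations with two or more points have probability $O(h^2)$, and contribute $O(h^2)$. A single point at $z$ has density $h\lambda_\theta(z)(1+O(h))$. Since $|\lambda_v|=O(\lambda_{\bar\theta})$, its contribution is
$$\frac{h^2\big(\lambda_v+O(h)\lambda_{\bar\theta}\big)^2}{h\,\lambda_{\bar\theta}\,(1+O(h))}=h\,\frac{\lambda_v^2}{\lambda_{\bar\theta}}+O(h^2)\,\lambda_{\bar\theta}.$$
Integrating over $z$ gives the claim.

In the Gaussian case, project onto the span of $A\Theta_0$, which is sufficient and finite dimensional. With respect to a standard Gaussian $\xi$ on that span,
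$$p_\theta=1+\sqrt h\,\langle A\theta,\xi\rangle+O(h\,e^{c\|\xi\|}),\qquad\Big(\sum_\theta\pi_\theta p_\theta\Big)^{-1}=1+O(\sqrt h\,e^{c\|\xi\|}).$$
Hence $G=h\,\mathbb E\langle Av,\xi\rangle^2+O(h^{3/2})=h\|Av\|^2+O(h^{3/2})$. ∎

*Proof of Theorem 6.* Rescale so that $\epsilon=1$. Let $\mathcal N$ be the set of centers of the cover, and let $B_\theta(r)$ be the set of centers within $r$ of $T(\theta)$. Let $\hat T$ be the given estimator. Start from the uniform distribution $\omega_0$ on $\mathcal N$, so that $\omega_0(B_\theta(1))\ge1/N$.

**One round.** We are given a distribution $\omega$ on $\mathcal N$ and a radius $R$. Draw a *seed*, consisting of a radius $r$ uniform on $\{R,R+2\}$ and an independent sequence of i.i.d. centers from $\omega$. Only the order of first appearance matters, so there are finitely many seeds.

Call the seed *good* for $\theta$ if the first center $c_\theta$ of the sequence that lies in $B_\theta(r+2)$ exists and lies in $B_\theta(r)$. When $\omega(B_\theta(R))>0$, the inequality of arithmetic and geometric means gives
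$$\Pr(\text{good})=\frac12\left[\frac{\omega(B_\theta(R))}{\omega(B_\theta(R+2))}+\frac{\omega(B_\theta(R+2))}{\omega(B_\theta(R+4))}\right]\ge\sqrt{\omega(B_\theta(R))}.$$

For a fixed seed, let $\hat c$ be the first center within $r+1$ of $\hat T$, or an arbitrary center if there is none. Suppose that the seed is good and that $\hat T$ is within $1$ of $T(\theta)$. Then $c_\theta$ is within $r+1$ of $\hat T$, and every earlier center is farther than $r+1$ from it. So $\hat c=c_\theta$.

Apply Proposition 4(c) to $\hat c$ with the $0$–$1$ loss. This gives, for each seed, an estimator $\tilde c$ in $\mathcal E$ such that $\mathbb P_\theta(\tilde c\ne c_\theta)\le4\delta$ for every $\theta\in\Theta_1$ for which the seed is good.

Now observe a fresh copy of $\mathcal E$. Let $\omega'$ be the law of $\tilde c$ over the seed, with these data held fixed. By Markov's inequality, with probability at least $1-20\delta$ over the data, $\tilde c=c_\theta$ on at least four fifths of the good seeds, weighted by their probabilities. In that case
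$$\omega'(B_\theta(R+2))\ge0.8\sqrt{\omega(B_\theta(R))}.$$

**Iteration.** Run $K$ rounds with $R=1,3,\dots,2K-1$. With probability at least $1-20K\delta$ they all succeed, and then
$$\omega_K(B_\theta(2K+1))\ge0.64\,N^{-2^{-K}}\ge0.64\,e^{-1/5}>\tfrac12 .$$
Output any point whose ball of radius $2K+1$ has $\omega_K$-mass above $1/2$. That ball meets $B_\theta(2K+1)$, so the point is within $4K+2$ of $T(\theta)$. ∎

*Proof of Theorem 7.* The loss is at most $1$, so we may assume that $\kappa/n<1/16$. Let $\hat C_1,\hat C_2$ be the count tables of the first two labeled batches, divided by $n$. Let $\hat\mu$ be the counts of the first test batch, divided by $m$. Whenever a step below is undefined, output a fixed point of $\mathcal K$.

**Construction.** Let $\tilde w$ be $\hat C_1^{-1}\hat\mu$ clipped to $[0,b]^k$, and let $B=\hat C_2^{-1}$. Each prediction $z$ in the second test batch contributes the point $Be_z/m$. Each pair $(z,y)$ in the third labeled batch contributes the point $-\tilde w_yBe_z/n$.

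Given $\tilde w$ and $B$, these points form a Poisson process. Its first moment is $BC(w-\tilde w)$, and its second moment matrix is at most
$$\Big(\frac bm+\frac{b^2}n\Big)BDB^\top\preceq\frac{2b}m\,BDB^\top .$$
Apply (7) with $\Gamma=8b\Sigma/m$ to each coordinate of $U(\tilde w+\cdot)$, and project the result onto $\mathcal K$. This defines $V$.

**The estimated matrices.** Put $L=C^{-1}D^{1/2}$, so that $LL^\top=S^{-1}\preceq\Sigma$. Every row of $L$ has squared norm at most $\kappa/k$. For $i=1,2$, put
$$Z_i=D^{-1/2}(\hat C_i-C),\qquad H_i=Z_iL,\qquad\text{so that}\quad\hat C_i=D^{1/2}(I+H_i)L^{-1}.$$
The entries of $Z_i$ are independent and centered, with variances $\eta(z)_j/n$. So the rows of $H_i$ are independent and centered, each with expected squared norm at most $\kappa/(kn)$.

The event $\Omega_i=\{\|H_i\|_F\le1/2\}$ therefore fails with probability at most $4\kappa/n$. On it, $\hat C_i^{-1}D^{1/2}=L(I+H_i)^{-1}$ and $\|(I+H_i)^{-1}\|\le2$.

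On $\Omega_1\cap\Omega_2$ we have $BDB^\top\preceq4\Sigma$, so Theorem 5 applies. The conditional risk is at most $\mathbb E_\xi\|U(w+r+\xi)-t\|^2$, where
$$r=(I-BC)\,d=L(I+H_2)^{-1}Z_2\,d,\qquad d=\tilde w-w .$$
Removing $r$ changes this risk by at most the total variation distance between the two Gaussian laws. That distance is at most
$$\tfrac12\|\Gamma^{-1/2}r\|\le\sqrt{m/(8b)}\;\|Z_2d\|.$$

Put $\alpha_j=\sum_z\eta(z)_j$ and $\|d\|_\alpha^2=\sum_j\alpha_jd_j^2$. Since $Z_2$ is independent of $d$, we have $\mathbb E[\|Z_2d\|^2\mid d]=\|d\|_\alpha^2/n$. The total excess risk is thus at most
$$\frac{8\kappa}n+\sqrt{\frac m{8bn}}\ \mathbb E\big[\|d\|_\alpha1_{\Omega_1}\big]. \tag{9}$$

**The pilot error.** Clipping only decreases $\|d\|_\alpha$. Before clipping,
$$d=L(I+H_1)^{-1}(\zeta-Z_1w),\qquad\zeta=D^{-1/2}(\hat\mu-Cw).$$
Both $\zeta$ and $Z_1w$ have independent centered coordinates of variance at most $b/m$, and $\zeta$ is independent of $H_1$.

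Let $W=\operatorname{diag}(\alpha)^{1/2}L$. Since $\sum_j\alpha_j=k$, we have $\|W\|_F^2\le\kappa$. Independence of the rows of $H_1$ then gives $\mathbb E\|WH_1\|_F^2\le\kappa^2/(kn)$. Using $(I+H_1)^{-1}=I-H_1(I+H_1)^{-1}$, on $\Omega_1$ we obtain
$$\|d\|_\alpha\le\|W(I+H_1)^{-1}\zeta\|+\|WZ_1w\|+2\|WH_1\|_F\,\|Z_1w\|.$$
By Cauchy–Schwarz, the expectations of these terms on $\Omega_1$ are at most $2$, $1$ and $2\sqrt{\kappa/n}$ times $\sqrt{\kappa b/m}$, respectively. Hence (9) is at most
$$\frac{8\kappa}n+5\sqrt{\frac\kappa{8n}}\le4\sqrt{\frac\kappa n}.\qquad∎$$

*Proof of Proposition 12.* For both impossibility claims, draw the signs independently and uniformly. In $\mathcal G(mS)$, the normalized differences within pairs are sufficient. They are $Y_i=\tau\varepsilon_i+\xi_i$, with $\tau=\sqrt{m/(4\ell)}$ and independent standard Gaussian $\xi_i$.

(a) In $\mathcal P(f,3)$, name the class of a random test example. This succeeds with probability at least $\frac34(1-e^{-3})>0.7$.

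In $\mathcal G(mS)$, the posterior mean of $\varepsilon_i$ is $\tanh(\tau Y_i)$. The average success probability is therefore at most
$$\tfrac12+\tfrac12\tau\,\mathbb E\max_i|Y_i|\le\tfrac12+\tfrac12\tau\big(\tau+\sqrt{2\ln k}\big)=\tfrac12+o(1).$$

(b) For $m=324$ we have $\tau=9/\sqrt\ell\le1$. The sign of $Y_i$ is then correct with probability at least $1/2+\tau/3$. The number of correct signs has mean at least $\ell/2+3\sqrt\ell$ and variance at most $\ell/4$. Chebyshev's inequality gives success with probability at least $3/4$.

In $\mathcal P(f,m)$ with $m\le\sqrt\ell/10$, at most $\sqrt\ell$ examples arrive, except with probability $0.1$. Given the data, the signs of pairs with no example are independent and uniform. Success requires guessing at least $\ell/2+\sqrt\ell$ of these. By Chebyshev's inequality, that has probability at most $1/4$. ∎

## C. Standard tools

**Poisson facts.** For a Poisson process $(s_i)$ with finite intensity $\Lambda$ and any $g\in L_1(\Lambda)$,
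$$\mathbb E\prod_i(1+g(s_i))=\exp\int g\,d\Lambda .$$
This follows by conditioning on the number of points. Chernoff's bound gives $\Pr(\mathrm{Poi}(n/2)>n)\le e^{-n/6}$ and $\Pr(\mathrm{Poi}(2n)<n)\le e^{-n/6}$.

**Sparse detection** (Collier et al., 2017). Let $Y\sim N(\theta,I_k)$ and $1\le s\le k$, and let $\psi$ be as in Corollary 8. For each $\delta>0$ there is a constant $c_\delta$, depending only on $\delta$, with the following property. Some test of $\theta=0$ against $\{\|\theta\|_0\le s,\ \|\theta\|_2^2\ge c_\delta\psi\}$ has both error probabilities at most $\delta$.

**The $\ell_1$ norm** (Cai and Low, 2011). Let $Y\sim N(\theta,I_k)$ with $k\ge2$. There is an estimator of $k^{-1}\sum_j|\theta_j|$ whose mean squared error is at most $c/\log k$ for all $\theta\in\mathbb R^k$, where $c$ is an absolute constant.
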